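\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bD}{\bm{D}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\rej}{rej}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\abst}{abst}

\title{A Short Proof of the Equivalence of PQ and TDS Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
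\maketitle

\begin{abstract}
A learner facing distribution shift may be allowed to refuse the whole test set (TDS learning) or only to abstain on individual test points (PQ learning). Klivans, Patel, Stavropoulos and Vasilyan proved that every distribution-free TDS learner can be converted efficiently into a PQ learner, losing a constant factor in accuracy. Their reduction searches for weak distinguishers and assembles them into a branching program by martingale boosting.

We give a short, self-contained proof of their theorem. Our reduction keeps one weight function and updates it multiplicatively, using distinguishers that are drawn at random and never checked. It estimates no probabilities and has no stopping test. The key step is a resampling rule that pairs a test point with a labeled training point. The same algorithm proves the agnostic version of the theorem.
\end{abstract}

\section{Introduction}

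In \emph{domain adaptation}, a learner sees labeled examples from a training distribution $P$ and unlabeled examples from a test distribution $Q$, and it is judged by its error on $Q$. The classical bounds on this error involve a distance between $P$ and $Q$ that is in general hard to compute \cite{BBCP06,MMR09}.

Two models avoid all assumptions on the shift by letting the learner decline to predict. In the \emph{PQ learning} model of Goldwasser, Kalai, Kalai and Montasser \cite{GKKM20}, the learner outputs a classifier that may abstain. It must rarely be wrong on $Q$ and rarely abstain on $P$. In \emph{testable learning with distribution shift} (TDS learning), due to Klivans, Stavropoulos and Vasilyan \cite{KSV24}, the learner makes one decision for the whole test distribution. It either returns a hypothesis that is accurate on $Q$ or rejects, and it may reject only when $P\neq Q$.

A PQ learner easily yields a TDS learner. Klivans, Patel, Stavropoulos and Vasilyan \cite{KPSV26} proved the converse in the distribution-free setting. They thereby transferred the hardness results known for PQ learning \cite{KK21} to TDS learning.

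\subsection{Our Main Result}

We give a simpler proof of the main theorem of \cite{KPSV26}, stated below as Theorem~\ref{thm:main}. A TDS learner with error $\eps$ and failure probability $0.01$, used as a black box, gives a PQ learner with error and rejection rate $O(\eps)$ and failure probability $\delta$. The overhead is polynomial in $1/\eps$, $\log(1/\delta)$ and the sample complexity $m$ of the TDS learner.

The original reduction finds each weak distinguisher by a two-stage search. It then builds a branching program, and at the nodes it estimates three kinds of probabilities, samples from conditional distributions and rebalances the distinguishers. The analysis treats three types of leaves and imports the martingale boosting theorem of Long and Servedio \cite{LS05}. We keep the hybrid argument behind the distinguishers and need none of these other steps. Our proof consists of three lemmas of a few lines each, a telescoping sum and a vote. The only outside facts it uses are the inequalities of Markov and Hoeffding.

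\subsection{Technical Overview}

\paragraph{The Obstacle.}
If the TDS learner $\calA$ rejects a pair of distributions, a hybrid argument distinguishes them from one sample with advantage about $1/m$. It is natural to reweight the distributions and repeat, as in AdaBoost. As \cite{KPSV26} point out, $\calA$ may then accept, and its hypothesis is guaranteed to be accurate only on the \emph{reweighted} test distribution. This is their reason for using branching programs. We instead choose a reweighting for which such a hypothesis is enough.

\paragraph{Pairing Test Points with Training Points.}
Let $w(x)$ be a weight that measures how much $x$ looks like a test point. Place one test point $\bx_0$ among $k\approx1/\eps$ training points, and try to identify it by picking one of the $k+1$ points with probability proportional to $w$. If we pick a training point by mistake, we pair it with $\bx_0$. If we pick $\bx_0$, we discard it and pair a training point with itself. The two coordinates of the pair have distributions $P_w$ and $Q_w$, and these are what we give to $\calA$. Both of its answers are now useful.
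\begin{itemize}
\item If $\calA$ tends to reject, a distinguisher between $P_w$ and $Q_w$ tells us how to identify $\bx_0$ better. The logarithmic loss of our guess starts at $\ln(k+1)$ and is never negative, so this cannot go on for long.
\item If $\calA$ accepts, its hypothesis is accurate on the test points that are usually kept. We abstain on points that outweigh each of $k$ random training points. By symmetry, a fresh training point does so with probability at most $1/(k+1)$, whatever $w$ is.
\end{itemize}

\subsection{Related Work}

\paragraph{PQ and TDS Learning}
The theorem, its agnostic version, and the plan of boosting distinguishers obtained from a TDS learner are all due to \cite{KPSV26}. We know of no other proof. Kalai and Kanade \cite{KK21} showed that distribution-free PQ learning is equivalent to reliable agnostic learning. For structured training distributions, PQ learners have been obtained by filtering the test distribution with low-degree polynomials \cite{GSSV24,CGKSV26}. We use none of these results.

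\paragraph{Hybrid Arguments and Boosting}
Hybrid arguments go back to \cite{GM84}, and they were combined with boosting in work on learning by refutation \cite{Vad17,KL18}. Lemma~\ref{lem:hybrid} is the standard form of the argument with a random index. Our update is the usual multiplicative one \cite{FS97}, analyzed as descent on a loss function \cite{MBBF99} and stopped at a random time, as in stochastic optimization \cite{GL13}. Reweightings of bounded density are familiar from hard-core sets, smooth boosting and the dense model theorem \cite{Imp95,Ser03,RTTV08}. FilterBoost \cite{BS07} boosts a logistic loss using fresh samples.

\paragraph{Contrastive Estimation and Conformal Prediction}
Our potential is the ranking noise-contrastive loss, also called InfoNCE \cite{MC18,OLV18}. Picking one of several samples in proportion to its weight is importance resampling \cite{Rub88}. The symmetry argument for the rejection rate is that of conformal prediction \cite{VGS05}. Our final vote is a three-valued form of the majority vote used to amplify TDS learners in \cite{KSV24}. What we add is the pair $(P_w,Q_w)$, which lets these standard tools prove the theorem.

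\section{Preliminaries}

\paragraph{Notation}
Fix a class $\calC$ of functions $\calX\to\{\pm1\}$, an unknown target $f\in\calC$, and $\eps,\delta\in(0,1/2)$. Bold letters are random. For a distribution $\mu$ on $\calX$, we write $\bar\mu$ for the law of $(\bx,f(\bx))$ with $\bx\sim\mu$. For $D:\calX\to\{0,1\}$, we write $\mu(D)=\E_{\bx\sim\mu}[D(\bx)]$. Points of $\calX$ are stored and copied at unit cost. We use Hoeffding's inequality in the following form: if $R$ independent events each have probability at least $p$, then the probability that fewer than $(p-a)R$ of them occur is at most $e^{-2a^2R}$, for every $a>0$.

\subsection{The Two Models}

In both models the learner draws independent samples from $\bar P$ and from $Q$. Its guarantee must hold for all distributions $P,Q$ on $\calX$ and all $f\in\calC$.

\begin{definition}[TDS Learning \cite{KSV24}]\label{def:tds}
An $(\eps,\delta)$-TDS learner either rejects, or accepts and returns $h:\calX\to\{\pm1\}$. With probability at least $1-\delta$:
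\begin{enumerate}
\item[(a)] (\emph{soundness}) if it accepts, then $\Pr_{\bx\sim Q}[h(\bx)\neq f(\bx)]\le\eps$;
\item[(b)] (\emph{completeness}) if $P=Q$, then it accepts.
\end{enumerate}
\end{definition}

\begin{definition}[PQ Learning \cite{GKKM20}]\label{def:pq}
A PQ learner with error $\eps$, rejection rate $\eta$ and failure probability $\delta$ returns $c:\calX\to\{+1,-1,\bot\}$. With probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] (\emph{accuracy}) $\err(c):=\Pr_{\bx\sim Q}[c(\bx)=-f(\bx)]\le\eps$;
\item[(b)] (\emph{rejection rate}) $\abst(c):=\Pr_{\bx\sim P}[c(\bx)=\bot]\le\eta$.
\end{enumerate}
\end{definition}

The function $c$ encodes the usual hypothesis and selector. The selector is $1$ exactly where $c\neq\bot$, and the hypothesis agrees with $c$ there.

For the easy direction of the equivalence, run a PQ learner with $\eta=\eps$ and estimate $\Pr_{\bx\sim Q}[c(\bx)=\bot]$ to within $\eps$. Accept if the estimate is at most $2\eps$, and return $c$ with $\bot$ replaced by $1$. Unless the learner or the estimate fails, this accepts when $P=Q$ and has error at most $4\eps$ whenever it accepts.

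\section{From a TDS Learner to a PQ Learner}

Let $\calA$ be an $(\eps,0.01)$-TDS learner with running time $T_\calA$ and total sample complexity $m$. We always give it a sequence $S$ of $m$ labeled examples and a sequence $X$ of $m$ test points, and it ignores those it does not need. We write $\calA(S,X;r)$ for its output with coin tosses $r$, and we cut it off after $T_\calA$ steps on every input. Let $\rej(\mu,\nu)$ be the probability that it rejects when $S$ is drawn from $\bar\mu^{\otimes m}$ and $X$ from $\nu^{\otimes m}$.

\subsection{Drawing a Random Distinguisher}

\begin{definition}[Hybrid Test]
Let $\mu,\nu$ be distributions on $\calX$. Draw $\bm i$ uniformly from $\{1,\dots,m\}$. Then independently draw $\bm S\sim\bar\mu^{\otimes m}$, points $\bm b_1,\dots,\bm b_{\bm i-1}\sim\nu$, points $\bm a_{\bm i+1},\dots,\bm a_m\sim\mu$, and coin tosses $\bm r$. The resulting \emph{hybrid test} for $(\mu,\nu)$ is the function
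\[
\bD(x)=\mathbf 1\bigl\{\calA\bigl(\bm S,(\bm b_1,\dots,\bm b_{\bm i-1},x,\bm a_{\bm i+1},\dots,\bm a_m);\bm r\bigr)\text{ rejects}\bigr\}.
\]
\end{definition}

Once drawn, a hybrid test is a fixed function, and evaluating it takes one call to $\calA$. A particular test may be useless. We need only the average advantage.

\begin{lemma}\label{lem:hybrid}
A hybrid test $\bD$ for $(\mu,\nu)$ satisfies $\E[\nu(\bD)-\mu(\bD)]\ge(\rej(\mu,\nu)-0.01)/m$.
\end{lemma}

\begin{proof}
Let $p_i$ be the probability that $\calA$ rejects when it is trained on $\bar\mu$ and its test points are $i$ draws from $\nu$ followed by $m-i$ draws from $\mu$. Conditioned on $\bm i=i$, the expectation of $\nu(\bD)-\mu(\bD)$ is $p_i-p_{i-1}$. The average over $i$ is $(p_m-p_0)/m$. Here $p_m=\rej(\mu,\nu)$, and $p_0\le0.01$ by completeness.
\end{proof}

\subsection{Reweighting with Random Distinguishers}

\begin{theorem}[{\cite[Theorem 7]{KPSV26}}, with a new reduction]\label{thm:main}
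Let $\calA$ be an $(\eps,0.01)$-TDS learner for $\calC$ with running time $T_\calA$ and total sample complexity $m$. Then Algorithm~\ref{alg:main} is a PQ learner for $\calC$ with error and rejection rate $O(\eps)$ and failure probability $\delta$. It uses
\[
O\Bigl(\frac{m^3}{\eps}\log\frac1\eps\,\log\frac1\delta\Bigr)\text{ samples}
\qquad\text{and}\qquad
O\Bigl(\frac{m^5}{\eps}\log^2\frac1\eps\,\log\frac1\delta\Bigr)\text{ calls to }\calA,
\]
and its running time is $T_\calA\cdot\mathrm{poly}(m,1/\eps,\log(1/\delta))$.
\end{theorem}

\begin{remark}
As in \cite{KPSV26}, evaluating the output requires calls to $\calA$. Our output is a deterministic function, whereas theirs is randomized. We have not optimized the constants, and the one in $O(\eps)$ is larger than theirs.
\end{remark}

\paragraph{Algorithm Description}
Fix an integer $k\ge1$. A \emph{weight function} is a bounded function $w:\calX\to[1,\infty)$. The \emph{pairing experiment} for $w$ draws independent points $\bx_0\sim Q$ and $\bx_1,\dots,\bx_k\sim P$. It then draws $\bJ\in\{0,\dots,k\}$, choosing $j$ with probability proportional to $w(\bx_j)$, and sets
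\begin{equation}\label{eq:pair}
(\bu,\bv)=
\begin{cases}
(\bx_{\bJ},\bx_0)&\text{if }\bJ\neq0,\\
(\bx_1,\bx_1)&\text{if }\bJ=0.
\end{cases}
\end{equation}
Let $P_w$ be the law of $\bu$ and $Q_w$ the law of $\bv$. The point $\bu$ is always a training point, so we know its label. We can therefore sample from $\bar P_w$ and from $Q_w$, using a fresh experiment for every sample.

\begin{algorithm}[ht]
\caption{$\textsc{Reweight}(\calA,\bar P,Q,\eps,\delta)$}\label{alg:main}
\KwIn{A TDS learner $\calA$, sample access to $\bar P$ and $Q$, and parameters $\eps,\delta$}
\KwOut{A function $\hat c:\calX\to\{+1,-1,\bot\}$}
Set $k=\lceil1/\eps\rceil$, $\gamma=1/(100m)$, $T=\lceil\ln(k+1)/\gamma^2\rceil$ and $R=\lceil113\ln(1/\delta)\rceil$\;
\For{$s=1,\dots,R$}{
  Set $w\equiv1$ and draw $\tau$ uniformly from $\{0,\dots,T-1\}$\;
  Repeat $\tau$ times: draw a hybrid test $D$ for $(P_w,Q_w)$ and set $w\gets w\cdot(1+\gamma D)$\label{line:update}\;
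  Run $\calA$ once on $(\bar P_w,Q_w)$ and let $h$ be its hypothesis ($h\equiv1$ if it rejects)\label{line:run}\;
  Draw fresh points $\bx_1,\dots,\bx_k\sim P$ and set $\theta=\max_{1\le j\le k}w(\bx_j)$\label{line:threshold}\;
  Define $c_s(x)=h(x)$ if $w(x)\le\theta$, and $c_s(x)=\bot$ otherwise\label{line:select}\;
}
\Return $\hat c$, where $\hat c(x)$ is the most frequent of $c_1(x),\dots,c_R(x)$, with ties broken in a fixed order\;
\end{algorithm}

\paragraph{The Potential}
We measure progress by the logarithmic loss of $\bJ$ as a guess for the position of the test point:
\[
\Phi(w)=\E\left[\ln\frac{w(\bx_0)+w(\bx_1)+\dots+w(\bx_k)}{w(\bx_0)}\right].
\]
We have $\Phi(w)\ge0$ for every $w$, and $\Phi(1)=\ln(k+1)$. The algorithm never computes $\Phi$.

\begin{lemma}\label{lem:potential}
For every weight function $w$, every $D:\calX\to\{0,1\}$ and every $\gamma>0$,
\[
\Phi\bigl(w\cdot(1+\gamma D)\bigr)\le\Phi(w)-\gamma\bigl(Q_w(D)-P_w(D)\bigr)+\gamma^2.
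\]
\end{lemma}

\begin{proof}
Fix $x_0,\dots,x_k$ in the pairing experiment for $w$. The update multiplies the numerator in $\Phi$ by $1+\gamma\E_{\bJ}[D(x_{\bJ})]$ and the denominator by $1+\gamma D(x_0)$. Since $z-z^2\le\ln(1+z)\le z$ for $z\ge0$, the logarithm increases by at most
\[
\gamma\E_{\bJ}\bigl[D(x_{\bJ})-D(x_0)\bigr]+\gamma^2.
\]
In both cases of \eqref{eq:pair} we have $D(x_{\bJ})-D(x_0)=D(\bu)-D(\bv)$. Now average over $x_0,\dots,x_k$.
\end{proof}

\paragraph{The Selector}
The next lemma shows that accuracy on $Q_w$ is all we need, whatever $w$ may be.

\begin{lemma}\label{lem:selector}
Fix a weight function $w$ and a hypothesis $h$, and let $\bc$ be built from them as in Lines~\ref{line:threshold} and~\ref{line:select}. Then
\[
\E[\abst(\bc)]\le\frac1{k+1}
\qquad\text{and}\qquad
\E[\err(\bc)]\le2\Pr_{\bv\sim Q_w}[h(\bv)\neq f(\bv)].
\]
\end{lemma}

\begin{proof}
For $\bx\sim P$, we have $\bc(\bx)=\bot$ only if $\bx$ has strictly the largest weight among the $k+1$ i.i.d.\ points $\bx,\bx_1,\dots,\bx_k$. By symmetry this has probability at most $1/(k+1)$.

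For the second bound, run the pairing experiment with the same points $\bx_1,\dots,\bx_k$ that define $\bc$. The event $\bc(\bx_0)=-f(\bx_0)$ is determined by $\bx_0,\dots,\bx_k$ and has probability $\E[\err(\bc)]$. On this event $h$ errs at $\bx_0$, and $\bx_0$ carries at most half of the total weight, because $w(\bx_0)\le\max_{j\ge1}w(\bx_j)$. So with conditional probability at least $1/2$ we have $\bJ\neq0$, and then $h$ errs at $\bv=\bx_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call an iteration of the outer loop a \emph{run}. The runs are independent.

\medskip\noindent\emph{The learner usually accepts.}
Consider one run, and for the analysis continue Line~\ref{line:update} for $T$ updates. This gives weight functions $\bw_0\equiv1,\bw_1,\dots,\bw_T$ that are independent of $\tau$. Put $\rho_t=\E[\rej(P_{\bw_t},Q_{\bw_t})]$. Applying Lemmas~\ref{lem:hybrid} and~\ref{lem:potential} conditionally on $\bw_t$ gives
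\[
\E[\Phi(\bw_{t+1})]\le\E[\Phi(\bw_t)]-\frac\gamma m(\rho_t-0.01)+\gamma^2.
\]
Sum over $0\le t<T$, and use $\Phi(\bw_0)=\ln(k+1)$ and $\Phi(\bw_T)\ge0$. We get
\[
\frac1T\sum_{t=0}^{T-1}\rho_t\le0.01+m\gamma+\frac{m\ln(k+1)}{\gamma T}\le0.03.
\]
The left side is the probability that $\calA$ rejects in Line~\ref{line:run}. By soundness, the probability that it accepts with error above $\eps$ on $Q_w$ is at most $0.01$. So, except with probability $0.04$, the hypothesis $h$ has error at most $\eps$ on $Q_w$.

\medskip\noindent\emph{Most runs are good.}
Call run $s$ \emph{good} if $\err(c_s)\le50\eps$ and $\abst(c_s)\le50/(k+1)$. Given $w$ and an $h$ with error at most $\eps$ on $Q_w$, Lemma~\ref{lem:selector} and Markov's inequality show that these two conditions fail with probability at most $0.04$ and $0.02$, respectively. Hence a run is good with probability at least $0.9$. By Hoeffding's inequality, at least $5R/6$ runs are good, except with probability $e^{-2R/225}\le\delta$.

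\medskip\noindent\emph{The vote.}
Suppose that at least $5R/6$ runs are good. At every $x$ the winning value has at least $R/3$ votes, and at least $R/6$ of them come from good runs. So for every $x$ and every $z\in\{+1,-1,\bot\}$,
\begin{equation}\label{eq:vote}
\mathbf 1\{\hat c(x)=z\}\le\frac6R\sum_{s\text{ good}}\mathbf 1\{c_s(x)=z\}.
\end{equation}
Taking $z=-f(x)$ and averaging over $Q$ gives $\err(\hat c)\le300\eps$. Taking $z=\bot$ and averaging over $P$ gives $\abst(\hat c)\le300/(k+1)\le300\eps$.

\medskip\noindent\emph{Cost.}
We store $w$ as its list of fewer than $T$ tests, so evaluating it takes fewer than $T$ calls to $\calA$. A run performs at most $2mT$ pairing experiments, each with $k+1$ samples and $k+1$ evaluations of $w$. Line~\ref{line:threshold} adds $k$ of each. In total we use $O(RmkT)$ samples and $O(RmkT^2)$ calls, where $T=O(m^2\log(k+1))$. Every weight is $(1+\gamma)^n$ for an integer $0\le n<T$, so the remaining work is polynomial in $m$, $k$ and $R$.\footnote{The choices of $\bm i$, $\bJ$ and $\tau$ have rational probabilities of polynomial bit length. If only fair coins are available, run the algorithm with $\delta/2$ and simulate these choices to within total variation distance $\delta/2$ overall. The bounds are unaffected.}
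\end{proof}

\begin{remark}\label{rem:smooth}
The proof uses the guarantees of $\calA$ only for training distributions of the form $P_w$. Since $\bu$ is one of $\bx_1,\dots,\bx_k$, a union bound gives $P_w(B)\le kP(B)$ for every event $B$. It is therefore enough that $\calA$ work for training distributions of density at most $\lceil1/\eps\rceil$ with respect to $P$. In particular, as in \cite[Remark 9]{KPSV26}, $\calA$ may rely on any property that holds almost surely under $P$, such as a margin.
\end{remark}

\section*{Discussion}

The equivalence of PQ and TDS learning does not require a partition of the domain into regions with separate hypotheses. At constant confidence, one hypothesis returned by the TDS learner and one threshold on a sum of hybrid tests are enough.

Klivans, Patel, Stavropoulos and Vasilyan ask whether the equivalence still holds when the TDS learner works for only one training distribution. Remark~\ref{rem:smooth} shows that it suffices to handle the reweightings of that distribution with density $O(1/\eps)$. Our reduction does change the training distribution, so it does not answer their question.

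\begin{thebibliography}{CGKSV26}\small

\bibitem[BBCP06]{BBCP06} S.~Ben-David, J.~Blitzer, K.~Crammer and F.~Pereira. Analysis of representations for domain adaptation. \emph{NIPS}, 2006.

\bibitem[BS07]{BS07} J.~K.~Bradley and R.~E.~Schapire. FilterBoost: Regression and classification on large datasets. \emph{NIPS}, 2007.

\bibitem[CGKSV26]{CGKSV26} G.~Chandrasekaran, G.~Gkrinias, A.~R.~Klivans, K.~Stavropoulos and A.~Vasilyan. Iterative Chow filtering for learning with distribution shift. arXiv:2605.17251, 2026.

\bibitem[FS97]{FS97} Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J.~Comput.\ Syst.\ Sci.}, 55(1), 1997.

\bibitem[GKKM20]{GKKM20} S.~Goldwasser, A.~T.~Kalai, Y.~T.~Kalai and O.~Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. \emph{NeurIPS}, 2020.

\bibitem[GL13]{GL13} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J.~Optim.}, 23(4), 2013.

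\bibitem[GM84]{GM84} S.~Goldwasser and S.~Micali. Probabilistic encryption. \emph{J.~Comput.\ Syst.\ Sci.}, 28(2), 1984.

\bibitem[GSSV24]{GSSV24} S.~Goel, A.~Shetty, K.~Stavropoulos and A.~Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. \emph{NeurIPS}, 2024.

\bibitem[Imp95]{Imp95} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.

\bibitem[KK21]{KK21} A.~T.~Kalai and V.~Kanade. Efficient learning with arbitrary covariate shift. \emph{ALT}, 2021.

\bibitem[KL18]{KL18} P.~K.~Kothari and R.~Livni. Improper learning by refuting. \emph{ITCS}, 2018.

\bibitem[KPSV26]{KPSV26} A.~R.~Klivans, S.~Patel, K.~Stavropoulos and A.~Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

\bibitem[KSV24]{KSV24} A.~R.~Klivans, K.~Stavropoulos and A.~Vasilyan. Testable learning with distribution shift. \emph{COLT}, 2024.

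\bibitem[LS05]{LS05} P.~M.~Long and R.~A.~Servedio. Martingale boosting. \emph{COLT}, 2005.

\bibitem[MBBF99]{MBBF99} L.~Mason, J.~Baxter, P.~Bartlett and M.~Frean. Boosting algorithms as gradient descent. \emph{NIPS}, 1999.

\bibitem[MC18]{MC18} Z.~Ma and M.~Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. \emph{EMNLP}, 2018.

\bibitem[MMR09]{MMR09} Y.~Mansour, M.~Mohri and A.~Rostamizadeh. Domain adaptation: Learning bounds and algorithms. \emph{COLT}, 2009.

\bibitem[OLV18]{OLV18} A.~van den Oord, Y.~Li and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

\bibitem[RTTV08]{RTTV08} O.~Reingold, L.~Trevisan, M.~Tulsiani and S.~Vadhan. Dense subsets of pseudorandom sets. \emph{FOCS}, 2008.

\bibitem[Rub88]{Rub88} D.~B.~Rubin. Using the SIR algorithm to simulate posterior distributions. In \emph{Bayesian Statistics 3}, 1988.

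\bibitem[Ser03]{Ser03} R.~A.~Servedio. Smooth boosting and learning with malicious noise. \emph{J.~Mach.\ Learn.\ Res.}, 4, 2003.

\bibitem[Vad17]{Vad17} S.~Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.

\bibitem[VGS05]{VGS05} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\end{thebibliography}

\appendix
\section{Agnostic Labels}

The agnostic reduction of \cite[Appendix C]{KPSV26} adds a fourth type of leaf to the branching program. In our algorithm only the value of $k$ changes.

Now let $\bar P$ and $\bar Q$ be arbitrary distributions on $\calX\times\{\pm1\}$ with marginals $P$ and $Q$. The learner still samples only from $\bar P$ and $Q$. The benchmark is
\[
\lambda=\lambda(\bar P,\bar Q)=\inf_{f\in\calC}\Bigl(\Pr_{(\bx,\bm y)\sim\bar P}[f(\bx)\neq\bm y]+\Pr_{(\bx,\bm y)\sim\bar Q}[f(\bx)\neq\bm y]\Bigr).
\]
An \emph{agnostic} TDS learner satisfies Definition~\ref{def:tds} with the soundness bound replaced by $\Pr_{\bar Q}[h(\bx)\neq\bm y]\le K\lambda+\eps$, for a constant $K$. The error of a PQ classifier becomes $\err(c)=\Pr_{\bar Q}[c(\bx)=-\bm y]$.

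\begin{theorem}[The Agnostic Case]
Let $\calA$ be an agnostic TDS learner with error $K\lambda+\eps$, failure probability $0.01$ and total sample complexity $m$, and let $\eta\in(0,1)$. Then Algorithm~\ref{alg:main} with $k=\lceil1/\eta\rceil$ has error $O(\lambda/\eta+\eps)$, rejection rate $O(\eta)$ and failure probability $\delta$. It makes $O(m^5k\log^2(k+1)\log(1/\delta))$ calls to $\calA$. Its sample complexity and its remaining running time are polynomial in $m$, $1/\eta$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
Let every point of the pairing experiment carry its label, that of $\bx_0$ being hidden from the algorithm. This defines labeled distributions $\bar P_w$ and $\bar Q_w$. The example $\bu$ is one of $\bx_1,\dots,\bx_k$, and $\bv$ is one of $\bx_0,\bx_1$. Hence $\bar P_w\le k\bar P$ and $\bar Q_w\le\bar Q+\bar P$ as measures, which gives $\lambda(\bar P_w,\bar Q_w)\le(k+1)\lambda$. On every such pair, $\calA$ is therefore sound with error $\eps'=K(k+1)\lambda+\eps$.

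Lemma~\ref{lem:hybrid} uses only completeness, and Lemma~\ref{lem:potential} does not involve labels. The proof of Lemma~\ref{lem:selector} holds with the labels of $\bx_0$ and $\bv$ in place of $f(\bx_0)$ and $f(\bv)$. So the proof of Theorem~\ref{thm:main} applies with $\eps'$ as the error bound and with $z=-y$ in \eqref{eq:vote}. It gives error at most $300\eps'=O(\lambda/\eta+\eps)$, rejection rate at most $300/(k+1)\le300\eta$, and the stated costs.
\end{proof}

Replacing $\eta$ by $\max\{\eta,\eps\}$ gives the form stated in \cite{KPSV26}, where the rejection rate is $O(\eta+\eps)$ and the bound on the time spent inside $\calA$ does not depend on $\eta$.

\end{document}
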